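# MV-Datalog± Beyond the Finite Chase: Finite Linear Programs, Finite Models and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** MV-Datalog± evaluates existential rules in Łukasiewicz logic, with a quantifier that adds up the truth degrees of all witnesses. Its intended models live on the oblivious chase and have so far been studied only when that chase is finite.

We remove this assumption. For every program and rational database, finitely many ground rules determine, up to topological closure, the degrees that such models can give to null-free atoms. If rules need only hold to a degree $K<1$, finite models always suffice. For weakly frontier-guarded programs, which include guarded and warded ones, the resulting finite linear program is computable, and entailment is in 2EXPTIME, and in EXPTIME in data complexity. For guarded programs the data complexity is polynomial. For $K=1$ these bounds are tight, and other classically tractable classes become harder. In data complexity, deciding whether the entailed degree of an atom is positive is PTIME-complete for linear rules and EXPTIME-complete for warded rules. Entailment is undecidable for a fixed sticky program.

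## 1 Introduction

Existential rules let us reason about objects that are missing from a database. Many-valued semantics lets us reason about facts that come with a confidence score. Lanzinger, Sferrazza and Gottlob (2022) combine the two in MV-Datalog±, using a *strong existential quantifier* under which the degrees of different witnesses add up. In their example every company has a key person. If a known candidate has degree $0.8$, then the unknown key person needs only the remaining $0.2$.

They compute preferred models by a linear program over the oblivious chase, provided that the chase is finite. This already excludes the statement that every person has a parent who is a person. The central Datalog± classes, namely linear, guarded, warded and sticky rules, all allow an infinite chase. Lanzinger et al. name the infinite case as a main open question, and conjecture that some classes with an infinite chase always admit finite fuzzy models.

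The classical methods do not transfer. Truth can be moved from one witness to another, so there is in general no least model. The number of witnesses matters, so homomorphically equivalent structures behave differently. The linear program has infinitely many variables, and a single constraint may mention infinitely many of them.

We show that this linear program nevertheless has a finite description. Each of its constraints says that a sum of literals reaches a threshold of at most $1$. This shape survives the elimination of variables, even of infinitely many, and Dickson's lemma then leaves only finitely many constraints. We go on to determine, for the main Datalog± classes, whether the description can be computed.

**Related Work.** Lanzinger et al. (2024) study existential rules over arbitrary t-norms. They read the quantifier as a supremum, which restores universal models, and their algorithms assume a finite chase. We know of no earlier decidability result for the strong quantifier over an infinite chase. Tree-shaped models alone do not give decidability: the description logic $\mathcal{EL}$ is undecidable under Łukasiewicz semantics (Borgwardt et al. 2017). Unlike MV-Datalog±, it allows conjunctions on the right of an implication.

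Our projection theorem has a precedent in propositional logic. Blair et al. (1986) relate the linear relaxation of a finite clause set to unit resolution, by giving undecided variables the value $1/2$. Hooker (1992) relates projections of that relaxation to a form of unit resolution. We extend these ideas to fractional thresholds and infinite clause sets.

The decision procedure builds on the tree structure of the chase (Calì et al. 2013; Baget et al. 2011), query evaluation in semirings (Green et al. 2007), and procedure summaries (Sharir and Pnueli 1981). A connection between nulls and multiplicities also appears in Bertossi et al. (2019).

**Contributions.** All results concern models supported on the oblivious chase, with rational input degrees.

- For *every* instance, finitely many ground rules define the closure of the set of possible degrees of the null-free atoms. In particular, entailed degrees are rational (Theorem 3).
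- For $K<1$, *every* satisfiable instance has a finite model, and finite models give the same entailed degrees (Theorem 4). This confirms the conjecture above for $K<1$, without any restriction on the rules.
- For a fixed guarded program, a linear program for this closure can be built in polynomial time (Theorem 5). For weakly frontier-guarded programs it is computable, and entailment stays within the classical bounds of that class (Theorem 6).
- The strong quantifier can simulate joins and alternation. This makes sticky rules undecidable and warded rules intractable (Theorems 13 and 15).

The table gives the data complexity of deciding whether an entailed degree exceeds a given threshold. Upper bounds hold for every fixed $K$, and lower bounds for $K=1$. The same results hold for non-strict thresholds, except that our lower bound for warded rules is then PSPACE.

| Class | Classical entailment | MV-Datalog± |
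|---|---|---|
| linear | in AC⁰ | PTIME-complete |
| guarded | PTIME-complete | PTIME-complete |
| warded | PTIME-complete | EXPTIME-complete |
| weakly guarded, weakly frontier-guarded | EXPTIME-complete | EXPTIME-complete |
| sticky | in AC⁰ | undecidable |

The classical bounds are from Calì et al. (2012a, 2012b, 2013), Baget et al. (2011) and Arenas et al. (2014).

**Structure.** Section 2 fixes the semantics. Section 3 proves the results for arbitrary programs. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 lists what remains open. Appendix A proves four lemmas used in Section 4.

## 2 Preliminaries

**MV-Datalog±.** A *program* $\Pi$ is a finite set of rules
$$B_1\otimes\dots\otimes B_\ell\to\exists\mathbf z\,H,\qquad \ell\ge1 .$$
The $B_i$ and $H$ are relational atoms. The tuple $\mathbf z$, which may be empty, lists the variables of $H$ that are not in the body. The other variables of $H$ form the *frontier*.

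A *database* $\tau$ assigns rationals in $(0,1]$ to a finite set $D_\tau$ of ground atoms. An *instance* consists of $\Pi$, $\tau$ and a rational $K\in(0,1]$. We write $\mathit{ADom}$ for its set of constants. Numbers are written in binary.

**Oblivious Chase.** Let $C$ be the possibly infinite oblivious chase of $D_\tau$ under $\Pi$, with $\otimes$ read as $\wedge$. A *trigger* is a pair $(r,h)$ of a rule and a homomorphism from its body to $C$. The chase applies every trigger exactly once, with fresh nulls for $\mathbf z$. The finitely many null-free atoms of $C$ are called *active*.

A *pattern* is a pair $P=(r,f)$, where $f$ assigns terms to the frontier of $r$. The pattern of a trigger is obtained by restricting $h$. The set $M(P)$ of *matches* consists of the atoms of $C$ obtained from the head of $r$ by extending $f$. Every trigger has at least one match.

**Models and Degrees.** Łukasiewicz logic interprets $a\otimes b$ as $\max\{0,a+b-1\}$ and $a\to b$ as $\min\{1,1-a+b\}$. The strong quantifier takes the sum over all witnesses, truncated at $1$.

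A *model* is a map $\nu\colon C\to[0,1]$, extended by $0$ to all other atoms, that agrees with $\tau$ and gives every ground rule a value of at least $K$. Since $K\le1$, the truncations can be ignored. The condition on rules therefore says that every trigger $(r,h)$, with pattern $P$, satisfies
$$\sum_{i=1}^{\ell}\bigl(1-\nu(h(B_i))\bigr)+\sum_{A\in M(P)}\nu(A)\ \ge\ K. \tag{1}$$
These are the $K$-fuzzy models with an oblivious base of Lanzinger et al. (2022), without the requirement that $C$ be finite. A model is *preferred* if its restriction to the active atoms is pointwise minimal. It is *finite* if only finitely many atoms have positive value.

For a null-free atom $G$, the *entailed degree* $\deg(G)$ is the infimum of $\nu(G)$ over all models. It is $1$ if there is no model. The problem $K$-Truth asks whether $\deg(G)\ge c$ for a given rational $c\in[0,1]$. Strict $K$-Truth asks whether $\deg(G)>c$. In data complexity, $\Pi$ and $K$ are fixed.

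*Remark.* The restriction to $C$ is needed for existential rules to affect degrees at all. Take the minimal model of the rules without quantifiers and a small $\varepsilon>0$. Over a finite domain that contains $\mathit{ADom}$ and has at least $1/\varepsilon$ elements, raise every atom to at least $\varepsilon$. This preserves those rules and makes every existential head fully true.

**Classes of Programs.** A body variable is *harmful* if all its body occurrences are at affected positions. The *affected* positions form the least set that contains every head position of an existential or harmful variable. A trigger can map only harmful variables to nulls. A harmful frontier variable is *dangerous*. A program is

- *linear* if every body has one atom;
- *guarded* if every body has an atom, the guard, that contains all its variables;
- *weakly guarded* if every body has an atom that contains all its harmful variables;
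- *weakly frontier-guarded* if every body has an atom that contains all its dangerous variables;
- *warded* if every body with dangerous variables has an atom that contains them all and shares no harmful variable with the rest of the body.

Weakly frontier-guarded programs include the other four classes. About *sticky* programs (Calì et al. 2012b) we need only that they include all programs in which no variable occurs twice in a body.

## 3 Finite Descriptions of Fuzzy Models

### 3.1 Projecting Łukasiewicz Clauses

A *literal* is a variable $x$, ranging over $[0,1]$, or its complement $\bar x$, with value $1-x$. Let $m$ be a positive even integer and $V_m=\{0,\frac1m,\dots,1\}$. An *$m$-clause* is an inequality $\alpha\ge k$, where $\alpha$ is a finite, possibly empty sum of literals, $k\in\frac1m\mathbb Z$ and $k\le1$. Literals may repeat. The *projection* of a clause set to a set $Y$ of variables is the set of restrictions to $Y$ of its solutions.

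**Theorem 1.** *Let $\Delta$ be any set of $m$-clauses and $Y$ a finite set of variables.*

1. *The projection of $\Delta$ to $Y$ is defined by finitely many $m$-clauses over $Y$.*
2. *Some finite subset of $\Delta$ has the same projection.*
3. *If $\Delta$ is solvable, it has a solution with values in $V_m$ that is invariant under all permutations of the variables that map $\Delta$ onto itself.*

*Proof.* Adding $\alpha+x\ge k$ and $\beta+\bar x\ge k'$ gives their *resolvent* $\alpha+\beta\ge k+k'-1$, which is again an $m$-clause. Let $\Delta^*$ be the closure of $\Delta$ under resolvents, and let $\Delta^*_Y$ consist of its clauses over $Y$. Every point of the projection satisfies $\Delta^*_Y$.

Conversely, let $y\in[0,1]^Y$ satisfy $\Delta^*_Y$. For a literal $\lambda$ whose variable is outside $Y$, define
$$u(\lambda)=\inf\Bigl(\{1\}\cup\{\,y(\alpha)+1-k \mid (\alpha+\bar\lambda\ge k)\in\Delta^*,\ \alpha\text{ over }Y\,\}\Bigr)\in[0,1].$$
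This is the best upper bound on $\lambda$ that resolution provides. It has two properties.

First, $u(\lambda)+u(\bar\lambda)\ge1$. Indeed, a clause that bounds $\lambda$ and a clause that bounds $\bar\lambda$ have their resolvent in $\Delta^*_Y$. That $y$ satisfies the resolvent says exactly that the two bounds sum to at least $1$.

Second, let $\alpha+\lambda_1+\dots+\lambda_n\ge k$ be in $\Delta$, with $\alpha$ over $Y$, the $\lambda_j$ outside $Y$, and $n\ge1$. Then
$$u(\bar\lambda_1)\le y(\alpha)+1-k+\sum_{j\ge2}u(\lambda_j). \tag{2}$$
This is trivial if $u(\lambda_j)=1$ for some $j\ge2$. Otherwise choose a bounding clause $\alpha_j+\bar\lambda_j\ge k_j$ for each $j\ge2$. Resolving with these in turn gives
$$\alpha+\sum_{j\ge2}\alpha_j+\lambda_1\ \ge\ k-\sum_{j\ge2}(1-k_j).$$
This clause bounds $\bar\lambda_1$, and taking the infimum over all choices yields (2).

Now extend $y$ by letting $\nu(\lambda)$ be the point of the nonempty interval $[1-u(\bar\lambda),\,u(\lambda)]$ that is nearest to $1/2$. The intervals of $\lambda$ and $\bar\lambda$ are mirror images, so $\nu(\bar\lambda)=1-\nu(\lambda)$. Moreover, $\nu(\lambda)<1/2$ implies $\nu(\lambda)=u(\lambda)$.

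Consider a clause of $\Delta$, written as above. If $n=0$, it holds by assumption. If two of the values $\nu(\lambda_j)$ are at least $1/2$, it holds because $k\le1$. Otherwise we may number the literals so that $\nu(\lambda_j)=u(\lambda_j)$ for all $j\ge2$. Then (2) gives
$$\nu(\lambda_1)\ge1-u(\bar\lambda_1)\ge k-y(\alpha)-\sum_{j\ge2}\nu(\lambda_j).$$
So $\nu$ solves $\Delta$, and $\Delta^*_Y$ defines the projection.

Clauses with $k\le0$ are trivial, which leaves $m$ thresholds. For each threshold, view the left-hand sides in $\Delta^*_Y$ as vectors in $\mathbb N^{2|Y|}$. By Dickson's lemma, they have finitely many componentwise minimal elements. The corresponding clauses imply all the others, which proves (1). They are derived from finitely many clauses of $\Delta$, which proves (2).

For (3), take $Y=\emptyset$. Then $u$ has values in $V_m$ and is invariant by its definition. The same holds for $\nu$. ∎

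### 3.2 Characterising Fuzzy Models

Fix an instance and an even common denominator $m$ of $K$ and the values of $\tau$. Regard the atoms of $C$ as variables. Let $\Gamma$ consist of

- the $m$-clauses $A\ge\tau(A)$ and $\bar A\ge1-\tau(A)$ for $A\in D_\tau$, and
- the inequalities (1) of all triggers *with finitely many matches*.

If $C$ is finite, these are the constraints of the linear program of Lanzinger et al. (2022). Every model solves $\Gamma$. The omitted constraints can be restored by an arbitrarily small change.

**Lemma 2.** *If $\nu$ solves $\Gamma$ and $0<\varepsilon\le\min\tau$, then $A\mapsto\max\{\nu(A),\varepsilon\}$, for $A\in C$, is a model.*

*Proof.* Database values are unchanged. For a trigger with infinitely many matches, the left-hand side of (1) is infinite. Consider any other trigger. If none of its body atoms is raised, the left-hand side does not decrease. If one is raised, it contributes $1-\varepsilon$, and any match contributes at least $\varepsilon$. ∎

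Let $Q$ be the projection of $\Gamma$ to the active atoms.

**Theorem 3.** *For every instance, $Q$ is a rational polytope and is already the projection of a finite subset of $\Gamma$. Moreover:*

1. *$Q$ is the closure of the set of restrictions of models to the active atoms. Every point of $Q$ whose coordinates are all positive is such a restriction.*
2. *If every trigger has finitely many matches, then every point of $Q$ is such a restriction, and a point with least coordinate sum extends to a preferred model.*
3. *Every entailed degree has the form $j/(mn)$ with integers $0\le j\le m$ and $n\ge1$.*

*Proof.* The first sentence follows from Theorem 1. Item 1 follows from Lemma 2 by taking $\varepsilon$ small. Under the hypothesis of item 2, the models are exactly the solutions of $\Gamma$.

For item 3 we may assume that $\Gamma$ is solvable and $G\in C$. By item 1, $\deg(G)$ is the least point of the projection of $\Gamma$ to $\{G\}$. A clause that contains both $G$ and $\bar G$ is always true. Hence the only nontrivial lower bounds are the clauses $nG\ge j/m$. ∎

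*Example.* Taking the closure is necessary. Let $\tau(A(a))=K=1$ and consider
$$A(x)\to\exists y\,R(x,y),\qquad R(x,y)\to\exists z\,R(x,z),\qquad R(x,y)\to G .$$
There are infinitely many atoms $R(a,\cdot)$. So $G$ can take every positive value, but not $0$. Thus $\deg(G)=0$, and no preferred model exists.

### 3.3 Finite Fuzzy Models

**Theorem 4.** *Let $K<1$. For every program and database, each point of $Q$ with positive coordinates extends to a finite model. Hence a satisfiable instance has a finite model, and entailed degrees are unchanged if only finite models are admitted.*

*Proof.* By Lemma 2, the point extends to a model $\nu$ that is at least some $\varepsilon>0$ on all of $C$. For each trigger *select* $\lceil1/\varepsilon\rceil$ matches, or all matches if there are fewer.

Let $S_0$ be the set of active atoms. Let $S_{i+1}$ extend $S_i$ by the selected matches of all triggers with body in $S_i$. Each $S_i$ is finite. The *level* of an atom is the least $i$ such that $S_i$ contains it. Put
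$$\kappa_i=\max\{0,\,1-i(1-K)\}.$$
Define $\nu'(A)=\min\{\nu(A),\kappa_i\}$ if $A$ has level $i$, and $\nu'(A)=0$ if $A$ has no level. Then $\nu'$ has finite support and agrees with $\nu$ on $S_0$.

We check (1) for a trigger. A body atom without a level contributes $1$. Otherwise let $i$ be the largest level in the body, so that the selected matches have level at most $i+1$.

If some selected match was lowered, it has value at least $\kappa_{i+1}$. Together with a body atom of level $i$, it contributes at least $1-\kappa_i+\kappa_{i+1}\ge K$. If none was lowered, then either the selected matches sum to at least $1$, or they are all the matches and the left-hand side of (1) has not decreased.

The remaining claims follow because, by Lemma 2, points with positive coordinates are dense in $Q$. ∎

The theorem fails for $K=1$. If $N(a)$ has degree $1$, the rules $N(x)\to\exists y\,S(x,y)$ and $S(x,y)\to N(y)$ force degree $1$ along an infinite path.

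## 4 Reasoning over the Infinite Chase

Theorem 3 does not say how to find the finite subset of $\Gamma$, and Section 5 shows that this is impossible in general. Guardedness makes it possible.

### 4.1 Guarded Programs

**Theorem 5.** *Fix a guarded program $\Pi$ and a rational $K\in(0,1]$. Given $\tau$, one can construct in polynomial time a finite linear program whose projection to the active atoms is $Q$. Hence entailed degrees, and a point of $Q$ with least coordinate sum if $Q\neq\emptyset$, are computable in polynomial time.*

*Proof.* The active atoms are computable in polynomial time, since classical entailment for a fixed guarded program is in PTIME (Calì et al. 2012a).

A *seed* is a trigger of an existential rule whose body is null-free. There are polynomially many seeds. For a seed $s$, let $H_s$ be the atom it creates, $c_s$ the set of constants in $H_s$ or $\Pi$, and $D_s$ the set of active atoms over $c_s$.

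Assign to $s$ the nulls it creates. Nulls created by any other trigger inherit the seed of the nulls in its guard. By induction on the chase, all nulls of an atom have the same seed $s$, and the constants of that atom lie in $c_s$. Let $C_s$ be the set of these atoms.

A trigger with a null in its body has that body in a single set $C_s\cup D_s$. So $C_s$ is obtained by chasing $\{H_s\}\cup D_s$ with such triggers only. It is therefore determined up to isomorphism by $(H_s,D_s)$, and the number of isomorphism types of these pairs depends only on $\Pi$.

The matches of a pattern that contains a null lie in a single $C_s$. The matches of a null-free pattern $P$ are active, or lie in sets $C_s$ for which $P$ is over $c_s$. Thus the isomorphism types tell us whether $M(P)$ is finite. For each null-free $P$ with finite $M(P)$, introduce variables $y_P$ and $y_{P,s}$, for those $s$ with $P$ over $c_s$. Add the constraints
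$$y_P\le\sum_{A\in M(P)\text{ active}}A+\sum_s y_{P,s},\qquad\qquad y_{P,s}\le\sum_{A\in M(P)\cap C_s}A,$$
and replace the sum over $M(P)$ in (1) by $y_P$. The new constraints are clauses with threshold $1$. The projection to the atoms is unchanged, since each new variable can be set to the corresponding sum truncated at $1$.

Let $\Gamma_s$ consist of the clauses of the triggers with guard in $C_s$ and the clauses that bound the variables $y_{P,s}$. It shares with the rest of the system only the atoms of $D_s$ and the variables $y_P,y_{P,s}$ with $P$ over $c_s$. Up to renaming, it is determined by $H_s$, $D_s$ and the set of patterns over $c_s$ that have finitely many matches. So only finitely many systems $\Gamma_s$ occur over all databases.

By Theorem 1, each of them can be replaced by finitely many clauses over its shared variables. These replacements and the finiteness information above form a fixed finite table that depends only on $\Pi$ and $K$. Applying the table at every seed gives the required linear program, which can be solved in polynomial time (Khachiyan 1979). ∎

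### 4.2 Weakly Frontier-Guarded Programs

**Theorem 6.** *For weakly frontier-guarded programs, $Q$ is computable from the instance. Both $K$-Truth and strict $K$-Truth are in 2EXPTIME, and in EXPTIME in data complexity.*

A body may now join distant parts of the chase, and each of its homomorphisms creates another witness. The number of witnesses can therefore grow with the depth of the chase. We describe these numbers by local equations on a tree. Theorem 1 then shows that it suffices to know them up to a cap, and to know whether they are finite. Lemmas 7–10 are proved in Appendix A.

**The Chase as a Tree.** Let $\mu(P)\in\mathbb N\cup\{\infty\}$ be the number of triggers with pattern $P$. For a pattern $P$ of an existential rule, call the $j$-th applied trigger with that pattern the *node* $t=(P,j)$. Name its nulls $(P,j,z)$ for $z\in\mathbf z$, and call its atom $H_t$.

Let $\mathit{new}(t)$ be the set of these nulls. Let $\mathit{old}(t)$ consist of $\mathit{ADom}$ and the terms of $P$, and put $\mathit{bag}(t)=\mathit{old}(t)\cup\mathit{new}(t)$. Add a root whose bag is $\mathit{ADom}$.

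The *home* of an atom or pattern is the node that created its youngest null, or the root if it has no null. The parent of $(P,j)$ is the home of $P$. A null is *below* $t$ if a proper descendant of $t$ created it. It is *inside* $t$ if it is below $t$ or in $\mathit{new}(t)$.

**Lemma 7.**

1. *The terms of an atom of $C$, or of the pattern of a trigger, lie in the bag of its home.*
2. *If an atom of $C$ contains a null inside a non-root node $t$, then all its terms are inside $t$ or in $\mathit{old}(t)$.*
3. *For nodes $(P,i)$ and $(P,j)$, exchanging their nulls, also within the names of other nulls, is an automorphism of $C$.*

We call these automorphisms *swaps*. A function on atoms is *invariant* if all swaps preserve it. A composition of swaps takes any node $t$ to the node $t^{\downarrow}$ obtained by replacing all indices in its name by $1$. The same holds for atoms. Nodes of the form $t^\downarrow$ are *principal*.

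Let $U$ be the tree of all candidates for principal nodes. It has the same root, and the children of $t$ are all pairs $s=(P,1)$ where $P$ is a pattern of an existential rule over $\mathit{bag}(t)$ with home $t$. Write $\mu(s)=\mu(P)$. A child $s$ of a principal node is principal exactly if $\mu(s)>0$.

**Local Equations.** Let $q$ range over the submultisets of rule bodies and the single head atoms. Let $f$ be a partial map from the variables of $q$ to $\mathit{bag}(t)$. Variables outside its domain are *free*. For an invariant weight function $w$ that vanishes outside $C$, define
$$\mathit{all}_t(q,f)=\sum_{h\supseteq f}\ \prod_{B\in q}w(h(B)).$$
Define $\mathit{low}_t(q,f)$ in the same way, but sum only over those $h$ that send all free variables to nulls below $t$. For $P=(r,f)$, we abbreviate $\mathit{all}_t(\mathit{body}(r),f)$ to $\mathit{all}_t(P)$.

We use two semirings. In $(\mathbb N\cup\{\infty\},+,\cdot)$, with $0\cdot\infty=0$ and $w$ the indicator function of $C$, these quantities count homomorphisms. In $(V_m,\max,\otimes)$, with $w$ a truth assignment, they give the largest truth degree of an image of $q$.

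**Lemma 8.** *In both semirings the following equations hold at every principal node $t$. Maps are restricted to the variables of the query at hand.*

**(E1)** *Link two atoms of $q$ if they share a free variable, and let $q_1,\dots,q_n$ be the connected components. If $n\ne1$, then $\mathit{low}_t(q,f)=\prod_i\mathit{low}_t(q_i,f)$. If $q$ is one atom without free variables, then $\mathit{low}_t(q,f)=w(f(q))$.*

**(E2)** *In all other cases,*
$$\mathit{low}_t(q,f)=\sum_{s,g}\mu(s)\cdot\mathit{low}_s(q,f\cup g).$$
*Here $s$ ranges over the children of $t$ in $U$ such that $\mathit{old}(s)$ contains the range of $f$, and $g$ over the partial maps from the free variables to $\mathit{new}(s)$. Multiplication by $\mu(s)$ denotes a repeated sum, so terms with $\mu(s)=0$ vanish.*

**(E3)** *At the root, $\mathit{all}_t(q,f)=\sum_{g\supseteq f}\mathit{low}_t(q,g)$, where $g$ ranges over partial maps to $\mathit{ADom}$.*

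**(E4)** *Let $t$ have parent $p$, and let $X_0=f^{-1}(\mathit{new}(t))$. Then*
$$\mathit{all}_t(q,f)=\sum_{X,g}\mathit{low}_t(q_X,g)\cdot\mathit{all}_p(q\setminus q_X,g).$$
*Here $X\supseteq X_0$ ranges over the sets of variables in which every member is joined to $X_0$ by a path within $X$, two variables being adjacent if they share an atom. The query $q_X$ consists of the atoms with a variable in $X$. The map $g$ extends $f$, by variables of $q_X$ only. It sends every variable of $q_X$ outside $X$ to $\mathit{old}(t)$, and it sends $X\cap\operatorname{dom}g$ to $\mathit{new}(t)$.*

In the counting semiring, $\mu$ and $w$ satisfy local equations as well.

**(E5)** For a child $s=(P,1)$ of $t$, we have $\mu(s)=\mathit{all}_t(P)$. For an atom $A$ over $\mathit{bag}(t)$, write $w_t(A)$ for its weight at $t$. If $t$ has a parent $p$ and $A$ is over $\mathit{old}(t)$, then $w_t(A)=w_p(A)$. Otherwise $w_t(A)=1$ if $A\in D_\tau$ or $A=H_t$. In the remaining case $w_t(A)=\min\{1,\sum_P\mathit{all}_t(P)\}$, where $P$ ranges over the patterns of quantifier-free rules with head $A$.

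**Lemma 9.** *Read (E1)–(E5) as equations in unknowns over $\mathbb N\cup\{\infty\}$ at all nodes of $U$.*

1. *At principal nodes, the least solution gives the true values.*
2. *Substitute the true values for $w$ and keep only the principal nodes. Say that an unknown depends on the unknowns in the nonzero monomials of its equation. Then its value is finite if and only if it starts no infinite chain of dependencies.*

A tree is *presented* by a finite set $\Theta$ of types if each node has a type that determines the list of types of its children.

**Lemma 10.** *Let a tree be presented by $\Theta$. Suppose that each node has a label in a finite lattice $L$, subject to an equation*
$$\text{label}=\Phi_\theta(\text{parent's label},\ \text{label},\ \text{children's labels}),$$
*where $\Phi_\theta$ is monotone and depends only on the type $\theta$. In the least solution, the label of a node is a function $F(\theta,a)$ of its type and its parent's label $a$, with a dummy label above the root. The table $F$ is computable with polynomially many evaluations of the $\Phi_\theta$, measured in $|\Theta|\cdot|L|$.*

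In particular, the pairs $(\theta,a)$ present the labelled tree. Such a pair determines the labels of a node, its parent and its children.

**Proposition 11.** *For a weakly frontier-guarded instance, one can decide whether $\Gamma$ has a solution within given non-strict rational bounds on the active atoms. This takes doubly exponential time, and exponential time for a fixed program.*

*Proof.* Enlarge $m$ to be a denominator of the bounds too. Then $\log m$ is polynomial in the input size.

Present $U$ by taking as the type of a node its pattern, with each null replaced by its position in the parent's bag. A bag has at most $|\Pi|$ nulls. Hence there is a number $N=(|\mathit{ADom}|+2)^{\mathrm{poly}(|\Pi|)}$ that bounds the number of types, the numbers of children and unknowns of a node, and the size of an equation.

*Counting.* The map $x\mapsto\min\{x,m\}$ commutes with the equations, when arithmetic is truncated at $m$, and with suprema of increasing sequences. So it preserves the least solution. Lemmas 9(1) and 10 therefore compute all counts capped at $m$. Remove the nodes that are not principal.

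By Lemma 9(2), the unknowns with finite value form the least set that contains an unknown whenever it contains all those on which it depends. A second application of Lemma 10, with Boolean labels, computes this set.

We now have a presentation of the principal tree in which the type of $t$ determines:

- the atoms of $C$ over $\mathit{bag}(t)$, and $\min\{\mu(P),m\}$ for each pattern $P$ over $\mathit{bag}(t)$;
- whether $M(P)$ is finite, since $|M(r,f)|=\mathit{all}_t(\mathit{head}(r),f)$;
- whether some match of $P$ has its home in the subtree of $t$, which is read off from $w_t$ and the counts $\mathit{low}_t(\mathit{head}(r),g)$.

*Truth degrees.* Swaps preserve $\Gamma$ and the bounds. By Theorem 1(3), it suffices to look for an invariant solution with values in $V_m$. We claim that one exists exactly if the principal nodes can be labelled with values from $V_m$ as follows.

(a) Node $t$ has a value $\nu_t(A)$ for each atom $A$ over its bag. This value is $0$ if $A\notin C$, and agrees with the parent's value if $A$ is over $\mathit{old}(t)$. The values at the root respect $\tau$ and the bounds.

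(b) Node $t$ has values $\mathit{low}_t$ and $\mathit{all}_t$ that satisfy (E1)–(E4) in $(V_m,\max,\otimes)$, with weights $\nu_t$ and with $\ge$ in place of $=$.

(c) Node $t$ has a value $b_t(P)$ for each pattern $P$ over its bag with finite $M(P)$. This value is $0$ if no match has its home in the subtree of $t$. In all cases,
$$b_t(P)\le\sum_{A\in M(P)\text{ with home }t}\nu_t(A)+\sum_s\min\{\mu(s),m\}\,b_s(P),$$
in ordinary arithmetic, where $s$ ranges over the principal children with $P$ over $\mathit{old}(s)$.

(d) If such a pattern has home $t$ and $\mu(P)>0$, then $1-\mathit{all}_t(P)+b_t(P)\ge K$, with $\mathit{all}_t$ as in (b).

Given an invariant solution, use the true values in (a) and (b). Let $b_t(P)$ be the sum over the matches with home in the subtree of $t$, truncated at $1$. Then (c) follows from Lemma 7. The cap on $\mu(s)$ is harmless, because $b_s(P)>0$ implies $m\,b_s(P)\ge1$. All matches of $P$ have their home in the subtree of the home of $P$, so (1) gives (d).

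Conversely, given a labelling, let $\nu(A)$ be the value of $A^\downarrow$ at its home. This assignment is invariant. The labels in (b) bound the truth degree of each individual image $h(q)$ from above. For $\mathit{low}$, this follows by induction on the depth that $h$ reaches below $t$. For $\mathit{all}$, it then follows by induction from the root. Each $b_t(P)$ is at most the sum it represents, by induction over the finitely many nodes that have a match in their subtree. Hence (d) implies (1) for all triggers with finitely many matches. This proves the claim.

Conditions (a)–(d) involve only a node, its parent and its children. Start with all triples consisting of a type, a parent's label and a label. Repeatedly delete a triple if no choice of surviving triples for the children satisfies the conditions. A labelling exists exactly if a triple for the root survives. All steps together take time $2^{\mathrm{poly}(N,\log m)}$. ∎

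*Proof of Theorem 6.* For $c<1$, Theorem 3 shows that $\deg(G)>c$ exactly if $\Gamma$ has no solution with $G\le c$. The bound is void if $G\notin C$. Proposition 11 thus decides strict $K$-Truth.

For $K$-Truth, let $c>0$ have denominator $d$, and put $\eta=1/(2md^2)$. Suppose that $\deg(G)<c$. If $\deg(G)\le c/2$, then $\deg(G)\le c-\eta$. Otherwise $\deg(G)=j/(mn)$ with $n<2d$, so $c-\deg(G)\ge1/(dmn)>\eta$. Thus $\deg(G)\ge c$ is equivalent to $\deg(G)>c-\eta$.

It remains to compute $Q$. The counting step gives the active atoms and tells us whether a trigger has finitely many matches. If it does, increasing the cap gives their exact number, and we can run the chase until all of them have appeared. So $\Gamma$ is recursively enumerable.

For each initial segment of the enumeration, compute its projection $Q'\supseteq Q$. Test with Proposition 11 whether all vertices of $Q'$ lie in $Q$. If they do, then $Q'=Q$ by convexity. By Theorem 3, this eventually happens. ∎

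## 5 The Cost of Strong Existential Quantification

Throughout this section, $K=1$ and all database facts have degree $1$.

### 5.1 Simulating Joins

Let $C^1$ be the least subset of $C$ that contains $D_\tau$ and the match of every trigger that has its body in $C^1$ and *exactly one* match.

**Lemma 12.** *If $G\in C^1$, then $\deg(G)=1$. Otherwise $\deg(G)\le1/2$.*

*Proof.* By induction, every model gives the value $1$ to all of $C^1$. Now assign $1$ to $C^1$ and $1/2$ to the rest of $C$. A trigger with a body atom outside $C^1$, or with two matches, has two summands of at least $1/2$ in (1). Every other trigger has its match in $C^1$. So this assignment is a model. ∎

**Theorem 13.** *Both $1$-Truth and strict $1$-Truth are*

1. *2EXPTIME-hard for guarded programs, and EXPTIME-hard in data complexity for weakly guarded programs;*
2. *undecidable for a fixed sticky program, even under the promise that $\deg(G)=1$ or $\deg(G)\le1/2$.*

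*Proof.* Classical entailment of an atom has the lower bounds in item 1, and is undecidable for some fixed set $\Sigma$ of existential rules (Calì et al. 2013).

For item 1, apply the variable expansion of Lanzinger et al. (2022). It replaces an existential rule by
$$\mathit{body}\to\exists\mathbf z\,H^*(\mathbf x,\mathbf z),\qquad H^*(\mathbf x,\mathbf z)\to H,$$
where $\mathbf x$ lists all body variables and $H^*$ is fresh for the rule. This preserves classical entailment, guardedness and weak guardedness. Every trigger now has one match, so $C^1=C$ and Lemma 12 applies.

For item 2, transform each rule of $\Sigma$ as follows, with fresh auxiliary predicates. Rename all variable occurrences in the body apart, and let $\mathbf x$ list the new variables. The original joins become a list of $n$ equalities. Start with the rule from the renamed body to $T_0(\mathbf x)$. If the $k$-th equality is $x_i=x_j$, add
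$$T_{k-1}(\mathbf x)\to J_k(\mathbf x,x_i),\qquad T_{k-1}(\mathbf x)\to J_k(\mathbf x,x_j),$$
$$J_k(\mathbf x,y)\to\exists z\,L_k(\mathbf x,z),\qquad L_k(\mathbf x,z)\to T_k(\mathbf x).$$
End with $T_n(\mathbf x)\to\exists\mathbf z\,H^*(\mathbf x,\mathbf z)$ and $H^*(\mathbf x,\mathbf z)\to H$, using one copy of each frontier variable in $H$. No body repeats a variable, so the program is sticky.

If $T_{k-1}(\mathbf a)\in C$, then $C$ contains one atom $L_k(\mathbf a,\cdot)$ when $a_i=a_j$, and two otherwise. All triggers of the other rules have one match. So a derivation in $C^1$ passes from $T_0(\mathbf a)$ to $T_n(\mathbf a)$ exactly if all the equalities hold. On the predicates of $\Sigma$, the set $C^1$ is therefore the oblivious chase of $\Sigma$, up to the names of nulls. Lemma 12 completes the reduction. ∎

In particular, the polytope $Q$ is not computable for sticky programs.

### 5.2 Simulating Alternation

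A sum is forced to be zero only if *all* its summands are. Read backwards, the strong quantifier thus acts as a universal one.

Let $\Sigma$ be a program whose chase, on a given database, defines two edge relations $E_1,E_2$ on tuples of a fixed positive length. Assume that both have out-degree at most $2$. No tuple *wins in $0$ rounds*. A tuple *wins in $n+1$ rounds* if, for some $i$, all its $E_i$-successors win in $n$ rounds. In particular, a tuple without successors wins in one round. A tuple is *winning* if it wins in some number of rounds.

Add a fact $\mathit{Pos}(\mathbf v_0)$ and, for $i=1,2$, the following linear rules with fresh predicates:
$$\begin{aligned}
E_i(\mathbf u,\mathbf v)&\to\exists z\,I_i(\mathbf u,\mathbf v,z), & I_i(\mathbf u,\mathbf v,z)&\to\exists z'\,I_i(\mathbf u,\mathbf v,z'),\\
I_i(\mathbf u,\mathbf v,z)&\to \mathit{Move}_i(\mathbf u,\mathbf v), & I_i(\mathbf u,\mathbf v,z)&\to W_i(\mathbf u,\mathbf v,z),\\
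\mathit{Move}_i(\mathbf u,\mathbf v)&\to\exists z\,W_i(\mathbf u,\mathbf v,z), & W_i(\mathbf u,\mathbf v,z)&\to G,\\
\mathit{Pos}(\mathbf u)&\to\exists\mathbf v\,\mathit{Move}_i(\mathbf u,\mathbf v), & \mathit{Move}_i(\mathbf u,\mathbf v)&\to\mathit{Pos}(\mathbf v).
\end{aligned}$$

**Lemma 14.** *If $\mathbf v_0$ wins in $n$ rounds, then $\deg(G)\ge3^{-n}$. If $\mathbf v_0$ is not winning, then $\deg(G)=0$.*

*Proof.* For $\mathit{Pos}(\mathbf u)\in C$, the atoms $\mathit{Move}_i(\mathbf u,\cdot)$ consist of the $E_i$-edges from $\mathbf u$ and one atom with fresh nulls. An edge has infinitely many $W_i$-matches, and the fresh atom has exactly one.

Let $\nu$ be a model and $\gamma=\nu(G)$. The fresh atom has value at most $\gamma$, so
$$\nu(\mathit{Pos}(\mathbf u))\le\gamma+\sum_{\mathbf v:\,E_i(\mathbf u,\mathbf v)}\nu(\mathit{Pos}(\mathbf v))\qquad(i=1,2).$$
By induction, $\nu(\mathit{Pos}(\mathbf u))\le3^n\gamma$ whenever $\mathbf u$ wins in $n$ rounds. Since $\mathit{Pos}(\mathbf v_0)$ has value $1$, the first claim follows.

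Suppose that $\mathbf v_0$ is not winning. Among the atoms of $C$, assign $1$ to

- the atoms of the original chase;
- the atoms $\mathit{Pos}(\mathbf v)$ with $\mathbf v$ not winning;
- the atoms $\mathit{Move}_i(\mathbf u,\mathbf v)$ for edges $E_i(\mathbf u,\mathbf v)$ with $\mathbf v$ not winning.

Assign $0$ to all other atoms, including $G$. We check that this solves $\Gamma$. Triggers of the rules in the first row have infinitely many matches and do not occur in $\Gamma$. The same holds for the triggers of the existential rule in the third row whose body has value $1$. All other bodies in the second and third rows have value $0$. The last row holds because a tuple that is not winning has, for each $i$, an $E_i$-successor that is not winning. Lemma 2 now gives $\deg(G)=0$. ∎

**Theorem 15.** *Let $K=1$.*

1. *There is a fixed linear program for which deciding $\deg(G)>0$, and also $1$-Truth, is PTIME-hard.*
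2. *There is a fixed warded program for which deciding $\deg(G)>0$ is EXPTIME-hard and $1$-Truth is PSPACE-hard.*

*Proof.* For item 1, we reduce from the PTIME-complete monotone circuit value problem (Goldschlager 1977). Let $\Sigma$ be empty, and store a circuit with $n$ nodes and fan-in two in the database. An OR gate has its $i$-th input as its only $E_i$-successor. An AND gate has both inputs as successors in both relations. A true input has no successors, and a false input has a loop in both relations. The winning nodes are the true ones. So $\deg(G)\ge4^{-n}$ if the output is true, and $\deg(G)=0$ otherwise.

For item 2, we use pushdown reachability games. Two players move between the configurations of a pushdown system, and the first player tries to reach a target state. Deciding the winner is EXPTIME-hard (Walukiewicz 2001). We may assume that a move pushes one symbol, pops one, or leaves the stack unchanged. We may also assume that target states have no moves, and that every other configuration has two, possibly equal, moves.

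Distribute the moves over $E_1,E_2$ as for circuits, treating the first player's configurations as OR gates and the opponent's as AND gates. Store the transitions in predicates $\mathit{Push}_i,\mathit{Pop}_i,\mathit{Stay}_i$, the stack alphabet in $\mathit{Sym}$, and the empty stack as $\mathit{Top}(e,\bot)$. Let $\Sigma$ consist of the following rules, for $i=1,2$:
$$\begin{aligned}
\mathit{Top}(x,a)\otimes\mathit{Sym}(b)&\to\exists y\,S(x,a,b,y),\\
S(x,a,b,y)&\to\mathit{Top}(y,b),\\
S(x,a,b,y)\otimes\mathit{Push}_i(p,a,b,p')&\to E_i(p,x,p',y),\\
S(x,a,b,y)\otimes\mathit{Pop}_i(p,b,p')&\to E_i(p,y,p',x),\\
\mathit{Top}(x,a)\otimes\mathit{Stay}_i(p,a,p')&\to E_i(p,x,p',x).
\end{aligned}$$
The chase has exactly one term for each stack, and $E_1,E_2$ describe the game. Only $x$ and $y$ are harmful, and in each body they occur only in the first atom. So $\Sigma$ is warded, and it remains so after adding the linear rules above. Lemma 14 gives EXPTIME-hardness.

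Finally, a quantified Boolean formula in conjunctive normal form yields a pushdown game in the usual way. The players push the values of their variables. The opponent then chooses a clause, the first player chooses one of its literals, and the stack is popped to check that literal. If the formula is true, the first player wins in polynomially many rounds, say $n$. Otherwise she does not win. The threshold $3^{-n}$ has polynomially many bits, so $1$-Truth is PSPACE-hard. ∎

## 6 Conclusion & Outlook

MV-Datalog± does not need a finite chase. Up to closure, the degrees of the null-free atoms always form a rational polytope defined by finitely many ground rules, and finite models suffice whenever $K<1$. The polytope is computable for all weakly frontier-guarded programs. Among the guarded, warded and sticky classes, only the guarded one keeps polynomial data complexity. This matters for an implementation: a warded reasoner cannot support the strong quantifier exactly and keep its complexity guarantees.

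Three questions remain. For warded programs, we place the data complexity of non-strict $1$-Truth only between PSPACE and EXPTIME. For programs that guard the whole frontier, we place it between PTIME and EXPTIME. Finally, when some trigger has infinitely many matches, we do not determine which points of $Q$ with a zero coordinate are attained, and hence when a preferred model exists.

## References

Arenas, M., Gottlob, G. and Pieris, A. 2014. Expressive languages for querying the semantic web. In *Proc. PODS*.

Baget, J.-F., Mugnier, M.-L., Rudolph, S. and Thomazo, M. 2011. Walking the complexity lines for generalized guarded existential rules. In *Proc. IJCAI*.

Bertossi, L., Gottlob, G. and Pichler, R. 2019. Datalog: Bag semantics via set semantics. In *Proc. ICDT*.

Blair, C. E., Jeroslow, R. G. and Lowe, J. K. 1986. Some results and experiments in programming techniques for propositional logic. *Computers & Operations Research* 13, 5.

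Borgwardt, S., Cerami, M. and Peñaloza, R. 2017. Łukasiewicz fuzzy EL is undecidable. In *Proc. DL*, CEUR Workshop Proceedings 1879.

Calì, A., Gottlob, G. and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR* 48.

Calì, A., Gottlob, G. and Lukasiewicz, T. 2012a. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics* 14.

Calì, A., Gottlob, G. and Pieris, A. 2012b. Towards more expressive ontology languages: The query answering problem. *Artificial Intelligence* 193.

Goldschlager, L. M. 1977. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 2.

Green, T. J., Karvounarakis, G. and Tannen, V. 2007. Provenance semirings. In *Proc. PODS*.

Hooker, J. N. 1992. Logical inference and polyhedral projection. In *Proc. CSL 1991*, LNCS 626.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Doklady Akademii Nauk* 244.

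Lanzinger, M., Sferrazza, S. and Gottlob, G. 2022. MV-Datalog+-: Effective rule-based reasoning with uncertain observations. arXiv:2202.01718.

Lanzinger, M., Sferrazza, S., Wałęga, P. A. and Gottlob, G. 2024. Fuzzy Datalog$^\exists$ over arbitrary t-norms. arXiv:2403.02933.

Sharir, M. and Pnueli, A. 1981. Two approaches to interprocedural data flow analysis. In *Program Flow Analysis: Theory and Applications*. Prentice-Hall.

Walukiewicz, I. 2001. Pushdown processes: Games and model-checking. *Information and Computation* 164, 2.

## Appendix A Proof Details

*Proof of Lemma 7.* We prove item 1 by induction on the chase. The induction hypothesis implies that $\mathit{old}(t)$ is contained in the parent's bag, for each node $t$ created so far. So if a set of terms lies in some bag, we can move upwards until the set meets $\mathit{new}(t)$ or $t$ is the root. That node is the home of the set, and its bag contains the set.

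The nulls in the pattern of the next trigger are images of dangerous variables. They therefore occur in one body atom, and hence in one bag. Every bag contains $\mathit{ADom}$, so the whole pattern lies in that bag. The derived atom lies in the same bag, or in the bag of the new node.

For item 2, all nulls in a bag were created by that node or its ancestors. So the home of the atom lies in the subtree of $t$. By induction down this subtree, all its bags consist of nulls inside $t$ and terms of $\mathit{old}(t)$.

For item 3, our naming makes $C$ the least set of atoms that contains $D_\tau$, is closed under the quantifier-free rules, and contains $H_{(R,k)}$ whenever it admits at least $k$ triggers with pattern $R$. Drop the last condition for $R=P$, and instead require all atoms $H_{(P,k)}$ with $k\le\mu(P)$ from the start. Let $C'$ be the least set that satisfies the new conditions.

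Since $C$ satisfies them, $C'\subseteq C$. Hence $C'$ admits at most $\mu(P)$ triggers with pattern $P$, and so it also satisfies the dropped condition. Thus $C'=C$. The exchange fixes $P$ and preserves the new conditions, so it preserves $C$. ∎

*Proof of Lemma 8.* Only maps $h$ with $h(q)\subseteq C$ contribute to the sums. Equation (E1) is distributivity, since different components have disjoint free variables. Equation (E3) groups the maps $h$ by the part that takes values in $\mathit{ADom}$.

In (E2), every atom has a free variable and $q$ is connected. By Lemma 7(2), all free variables are mapped inside the same child $s$ of $t$, and the range of $f$ lies in $\mathit{old}(s)$. Group the maps by $s$ and by the part $g$ that takes values in $\mathit{new}(s)$. By Lemma 7(3) and the invariance of $w$, all children with the same pattern contribute equally.

For (E4), consider a contributing map $h$. Let $X$ be the set of variables reachable from $X_0$ along paths all of whose variables are mapped inside $t$. A variable of $q_X$ outside $X$ is not mapped inside $t$, by the choice of $X$. By Lemma 7(2), it is mapped to $\mathit{old}(t)$. Let $g$ extend $f$ by the values of $h$ on these variables, and on the variables of $X$ that are mapped to $\mathit{new}(t)$.

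The restriction of $h$ to $q_X$ contributes to $\mathit{low}_t(q_X,g)$. Its restriction to $q\setminus q_X$ contributes to $\mathit{all}_p(q\setminus q_X,g)$. Conversely, any two such maps agree on their common variables, which $g$ fixes. Their union gives back the same $X$ and $g$. This correspondence is a bijection under which weights multiply. ∎

*Proof of Lemma 9.* Give the unknowns their true values at principal nodes, and the value $\infty$ elsewhere. At principal nodes, the equations hold by Lemma 8 and the definition of the chase. The other children are multiplied by $\mu(s)=0$ and do not contribute. At all other nodes, the right-hand sides are trivially at most the assigned values. This assignment is thus a pre-fixed point, and the least solution is at most the true values.

For the converse, let $C_n$ be the instance after $n$ chase steps. Define $w$, $\mathit{low}$ and $\mathit{all}$ in $C_n$, and let $\mu$ count the nodes with a given pattern created so far. We show by induction on $n$ that these values, at any existing node $t$, are bounded by the least solution at $t^\downarrow$.

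Every atom of $C_n$ is a database atom, an atom $H_t$, or the head of a trigger of a quantifier-free rule in $C_{n-1}$. Every non-root node is a trigger in $C_{n-1}$. So (E5) and the induction hypothesis bound $w$ and $\mu$. Equations (E1)–(E4) hold in $C_n$ if multiplication by $\mu(s)$ is replaced by a sum over the existing children with that pattern. They bound $\mathit{low}$ from the leaves upwards, and then $\mathit{all}$ from the root downwards. Letting $n$ grow proves item 1.

For item 2, substituting the values of $w$ and deleting monomials with value $0$ does not change the least solution. The result is a polynomial system with natural coefficients. A derivation tree of an unknown chooses one monomial of its equation, counted with multiplicity, and a derivation tree for each factor. The $n$-th iterate from $0$ counts the trees of depth at most $n$. So the least solution counts all finite derivation trees.

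If an unknown starts no infinite chain of dependencies, its value is finite by well-founded induction. If it starts one, follow the chain for any number of steps and complete all open factors by finite derivation trees. These exist because the factors are nonzero. We obtain derivation trees of unbounded depth, so the value is infinite. ∎

*Proof of Lemma 10.* Let $F(\theta,a)$ be the root label of the least solution on a subtree of type $\theta$, with the label above it frozen to $a$. This is monotone in $a$.

In a least solution, each subtree carries the least solution for its parent's label. Otherwise, replacing it by that solution would give a smaller pre-fixed point. So if $\theta$ has child types $\theta_1,\dots,\theta_n$, then
$$F(\theta,a)=\Phi_\theta\bigl(a,x,F(\theta_1,x),\dots,F(\theta_n,x)\bigr),\qquad\text{where }x=F(\theta,a).$$
Start with the table whose entries are all least in $L$, and repeatedly update all entries by this formula. By induction, the tables are monotone in $a$, increase, and stay below $F$. They stabilise after at most $|\Theta|\,|L|^2$ rounds. Unfolding the final table downwards from any pair $(\theta,a)$ gives a solution on that subtree. Hence the final table is also at least $F$, and so equals $F$. ∎
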